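# ON THE EXCEPTIONAL PARAMETERS IN PROBABILITIES OF LARGE DEVIATIONS

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Let $\bar X_n$ be the mean of $n$ independent observations from an exponential family in $R^d$, $d\ge2$, and let $D$ be an arbitrary Borel set. We consider the parameters $\theta$ whose information distance $I(D,\theta)$ from $D$ is positive and less than their distance from the boundary of the mean value space. For almost all of them, $P_\theta\{\bar X_n\in D\}$ is shown to be $O(n^{-1/2}e^{-nI(D,\theta)})$, as if $D$ were a half-space.

Sections 4 and 5 bound the measure of the set where the implied factor is large. The bounds are local in $\theta$ and uniform in $D$, and their exponents are best possible. Sections 6 and 7 determine the supremum, over $D$, of the Hausdorff dimension of the set where $n^{-1/2}$ must be replaced by a given higher power of $n$. Section 8 treats the multinomial case.

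## 2. The general problem

Let $F$ be a distribution on $R^d$, $d\ge 2$, not carried by a hyperplane. Put $L(\theta)=\log\int e^{(\theta,x)}dF$, and assume that the interior $\Theta_0$ of $\{L<\infty\}$ is not empty. Under $P_\theta$ the observations are independent with distribution $e^{(\theta,x)-L(\theta)}dF$. The gradient $L'$ maps $\Theta_0$ diffeomorphically onto an open set $\Omega_0$; its inverse is denoted by $t(x)$. With $L^*$ the convex conjugate of $L$, let

$$I(x,\theta)=L^*(x)-(\theta,x)+L(\theta),\qquad I(D,\theta)=\inf_{x\in D}I(x,\theta).\tag{1}$$

The function $I(\cdot,\theta)$ is nonnegative and convex, and has compact sublevel sets. In $\Omega_0$ its gradient is $t(x)-\theta$ and its Hessian is positive definite. We call $O(\theta,v)=\{x\mid I(x,\theta)<v\}$ the *$I$-ball* with center $\theta$ and radius $v$. Put

$$\bar I(\theta)=I(R^d\setminus\Omega_0,\theta),\qquad \Theta(D)=\{\theta\in\Theta_0\mid 0<I(D,\theta)<\bar I(\theta)\}.$$

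We have $\bar I>0$, and $\bar I=\infty$ for the normal family. All sets $D$ are Borel sets. The quantities to be studied are

$$Q_n(D,\theta)=n^{1/2}e^{nI(D,\theta)}P_\theta\{\bar X_n\in D\},\qquad r(D,\theta)=-\frac12+\limsup_{n\to\infty}\frac{\log Q_n(D,\theta)}{\log n}.\tag{2}$$

Thus $r(D,\theta)$ is the upper exponent of the power of $n$ that accompanies $e^{-nI(D,\theta)}$.

For a half-space, $Q_n$ is of order one (Bahadur and Ranga Rao [3]), and for convex sets with a dominating point it is bounded (Ney [14]). Hoeffding [10] observed that in the multinomial case the order of a half-space is shared by many other sets. He also proved that $r(D,\theta)=(d-2)/2$ when $D$ is the complement of $O(\theta,v)$, $0<v<\bar I(\theta)$, and pointed out that this contradicts a general assertion of Sanov ([16], theorem 4).

Under regularity conditions, the exponent has been related to the contact between $D$ and the level surfaces of $I(\cdot,\theta)$ by Borovkov and Rogozin [7], Iltis [12], and Andriani and Baldi [2]. Barbe and Broniatowski [6] have an asymptotic formula for arbitrary Borel sets under conditions on $F$, whose explicit evaluation again requires information on $D$. Among recent papers, Ievlev [11] treats Laplace integrals with stratified minimum sets, and Balsubramani [4] compares curved convex sets with their tangent half-spaces.

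In this work the distribution is held fixed. Hoeffding's counterexample, however, is centered exactly at the true parameter, and this suggests a different question. *If $D$ is fixed and entirely arbitrary, for how many $\theta$ can its probability exceed the order of a half-space?* I have not found this question in the literature. For a smooth boundary one expects only focal points to be exceptional. For a general set the exceptions will turn out to have dimension as close to $d$ as we please, although they have measure zero.

There is an analogy with the decay of the Fourier transform of a set in almost every direction; see Randol [15] and, for plane convex sets without smoothness, [8].

## 3. Reduction to a counting problem

A *range* is a triple $(K,\alpha,\beta)$, where $K\subset\Theta_0$ is compact and $0<\alpha<\beta<\bar I(\theta)$ for all $\theta\in K$. We write

$$K(D)=\{\theta\in K\mid \alpha\le I(D,\theta)\le\beta\}.$$

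Suppose that $\beta<\beta'<\beta''<\bar I(\theta_0)$, and let $\Phi=\{x\mid I(x,\theta_0)\le\beta''\}$. This is a compact convex subset of $\Omega_0$. By continuity on $\partial\Phi$ and convexity, a small closed ball $K$ about $\theta_0$ satisfies

$$\{x\mid I(x,\theta)\le\beta'\}\subset\operatorname{int}\Phi\qquad\text{for all }\theta\in K.\tag{3}$$

Hence $\Theta(D)$ is a countable union of sets $K(D)$, and every range is covered by finitely many ranges with property (3). We may therefore assume (3) in all proofs.

The letters $c,C$ denote positive constants which, until section 7, depend only on $F$ and the range. The sign $\asymp$ means that the ratio of the two sides lies between such constants. Lebesgue measure is written $|\cdot|$, and $B$ is the closed Euclidean unit ball.

For $y\in\Omega_0$ put $\ell_y(x)=I(y,\theta)+(t(y)-\theta,x-y)$. Then

$$I(x,\theta)=\ell_y(x)+I(x,t(y)),\qquad \frac{dP_\theta}{dP_{t(y)}}=e^{-n\ell_y(\bar X_n)}.\tag{4}$$

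For $x,y\in\Phi$ and $\theta\in K$ we have

$$I(x,t(y))\asymp|x-y|^2,\qquad\text{and}\qquad |t(x)-\theta|\asymp1\ \text{ if } I(x,\theta)\ge\alpha.\tag{5}$$

Thus the surfaces $\partial O(\theta,v)$, $\alpha\le v\le\beta'$, have principal curvatures of order one. We shall also use the fact that $I(x,\theta)-I(y,\theta)$ is affine in $\theta$.

Fix a sufficiently small constant $h_0<\beta'-\beta$. For $\theta\in K(D)$ and $0<h\le h_0$ let

$$S_h(\theta)=\{x\in D\mid I(x,\theta)\le I(D,\theta)+h\}.$$

Let $N_h(\theta)$ be the largest number of points of $S_h(\theta)$ with mutual distances at least $h^{1/2}$.

**LEMMA 1.** (A) *For $\theta\in K(D)$ and all $n$,*

$$Q_n(D,\theta)\le C+C\sum_{1\le j\le nh_0}j^{d/2}e^{-j}N_{j/n}(\theta).\tag{6}$$

(B) *There is a constant $\kappa$ with the following property. For $y\in\Phi$ and a unit vector $\omega$, define the plate*

$$\Pi=\{x\mid |x-y|\le\kappa n^{-1/2},\ 0\le(\omega,x-y)\le\kappa/n\}.$$

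*If $n\ge C$, then for every $\theta\in\Theta_0$,*

$$P_\theta\{\bar X_n\in\Pi\}\ge n^{-1/2}\exp\{-n\sup\nolimits_\Pi I(\cdot,\theta)\}.\tag{7}$$

PROOF. Under $P_{t(y)}$ the projections of an observation on unit vectors have variances of order one and bounded third absolute moments, uniformly for $y\in\Phi$. The Berry–Esseen theorem therefore applies uniformly.

(A) We may suppose that $n$ is large. Write $I_0=I(D,\theta)$. For $j\le nh_0$ let $D_j$ be the part of $D$ where $j-1\le n(I(x,\theta)-I_0)<j$. It is covered by at most $Cj^{d/2}N_{j/n}(\theta)$ Euclidean balls of radius $n^{-1/2}$ with centers $y\in D_j$. On the part of $D_j$ in one such ball, $|n\ell_y-nI_0-j|\le C$ by (4) and (5). This part has $P_{t(y)}$-probability at most $Cn^{-1/2}$, and so $P_\theta$-probability at most $Cn^{-1/2}e^{-nI_0-j}$. This accounts for the sum in (6).

The rest of $D$ lies outside $O(\theta,v)$, where $v=I_0+h_0/2$. Take an $n^{-1/2}$-net of at most $Cn^{d/2}$ points on $\partial O(\theta,v)$. If $x\notin O(\theta,v)$, the segment from $L'(\theta)$ to $x$ meets this surface at a point where $\ell_y\ge v-C/n>0$ for some $y$ in the net. Since $\ell_y(L'(\theta))\le0$, also $\ell_y(x)\ge v-C/n$. As $E_\theta e^{n\ell_y(\bar X_n)}=1$, the probability of all such $x$ is at most $Cn^{d/2}e^{-nv}$. Its contribution to $Q_n$ is bounded.

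(B) Since $\ell_y\le I(\cdot,\theta)$, it suffices to show that $P_{t(y)}\{\bar X_n\in\Pi\}\ge n^{-1/2}$. Let $Z=n(\bar X_n-y)$. Choose $\kappa_1\ge1$ so that the event $0\le(\omega,Z)\le\kappa_1$ has probability at least $2n^{-1/2}$ for large $n$.

Split the sum $Z$ into two independent halves. If $|Z|>\kappa n^{1/2}$, one half has norm greater than $\kappa n^{1/2}/2$, which has probability at most $C\kappa^{-2}$. Conditionally on that half, the event has probability at most $C\kappa_1n^{-1/2}$. A large $\kappa\ge\kappa_1$ gives the result. ∎

We shall use Hoeffding's example with a displaced parameter. Let $\theta_1\in K$, $\alpha\le v\le\beta$ and $y\in\partial O(\theta_1,v)$. Suppose that $D$ is contained in the complement of $O(\theta_1,v)$ and agrees with it within distance $\eta\le1$ of $y$. If $\theta=\theta_1+\rho(t(y)-\theta_1)$ with $0\le\rho\le\frac12$, then

$$I(x,\theta)-I(y,\theta)=(1-\rho)[I(x,\theta_1)-v]+\rho I(x,t(y)).\tag{8}$$

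Hence $y$ minimizes $I(\cdot,\theta)$ on $D$, uniquely if $\rho>0$. Erect disjoint plates, directed outward, at a maximal $3\kappa n^{-1/2}$-separated set of points of $\partial O(\theta_1,v)$ within distance $\min\{\eta/2,(n\rho)^{-1/2}\}$ of $y$. For $n\ge C\eta^{-2}$ they lie in $D$, and (8) is at most $C/n$ on them. By (7),

$$Q_n(D,\theta)\ge c\,\min(\eta^2n,\,1/\rho)^{(d-1)/2}.\tag{9}$$

Every $\theta$ near $\theta_1$ has the above form for some $y$, with $\rho\le C|\theta-\theta_1|$, because $t(\partial O(\theta_1,v))$ bounds a neighborhood of $\theta_1$.

## 4. All sample sizes at once

Let $x\in S_h(\theta)$ and $x'\in S_{h'}(\theta')$. Adding the inequalities $I(x,\theta)\le I(x',\theta)+h$ and $I(x',\theta')\le I(x,\theta')+h'$, we get

$$(\theta-\theta',x-x')\ge-h-h'.\tag{10}$$

This persists for $x,x'$ in the closed convex hulls of the two sets. The following lemma exploits it. The proof combines Vitali's selection with the shrinking device used in cap coverings of convex bodies [9], [5]. The addition of $\theta$ to $x$ in the applications is Minty's device [13] for monotone relations.

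By John's theorem, a convex body $G$ satisfies $z+\mathcal E\subset G\subset z+d\,\mathcal E$ for some point $z$ and some ellipsoid $\mathcal E$ centered at $0$. The polar ellipsoid $\mathcal E^\circ$ has volume at most $C/|G|$.

**LEMMA 2.** *Let $W$ be a bounded Borel set. To each $\theta$ in a set $E$ let there correspond a convex body $G(\theta)\subset W$, with ellipsoid $\mathcal E(\theta)$ as above, and a number $H(\theta)>0$. Suppose that $H$ is bounded and that*

$$(\theta-\theta',x-x')\ge-H(\theta)-H(\theta')\qquad\text{for }x\in G(\theta),\ x'\in G(\theta').\tag{11}$$

*Then there are countably many $\theta_i\in E$ such that $\sum|G(\theta_i)|\le(2d)^d|W|$ and the ellipsoids $\theta_i+6H(\theta_i)\mathcal E(\theta_i)^\circ$ cover $E$.*

PROOF. Divide $E$ into the classes $2^{-j}<H\le2^{1-j}$ and take them in order of increasing $j$. From each class select a maximal set of points whose ellipsoids $z(\theta)+\frac12\mathcal E(\theta)$ are disjoint from one another and from those selected earlier. Disjointness gives the bound on the sum.

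For any $\theta\in E$ there is a selected $\theta_i$, with $H(\theta)\le2H(\theta_i)$, whose shrunken ellipsoid has a point $x$ in common with that of $\theta$. If $w\in\mathcal E(\theta_i)$, then $x\in G(\theta)$ and $x+w/2\in G(\theta_i)$. By (11), $(\theta-\theta_i,w)\le6H(\theta_i)$. ∎

**THEOREM 1.** *For every range there is a constant $C$ such that, for all Borel sets $D$ and all $\lambda>0$,*

$$\big|\{\theta\in K(D)\mid \sup\nolimits_n Q_n(D,\theta)>\lambda\}\big|\le C\lambda^{-2}.\tag{12}$$

PROOF. We may take $\lambda$ large. By (6), each $\theta$ in this set has an $h=h(\theta)$ with $N_h(\theta)\ge c\lambda$. Put

$$G(\theta)=\theta+\overline{\operatorname{conv}}\,S_h(\theta)+h^{1/2}B.$$

These bodies lie in a fixed ball, and $|G(\theta)|\ge c\lambda h^{d/2}$. By (10), the left side of (11) is at least

$$|\theta-\theta'|^2-(h+h')-|\theta-\theta'|(h^{1/2}+h'^{1/2})\ge-2(h+h').$$

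So lemma 2 applies with $H=2h$. The $i$th covering ellipsoid has volume at most $Ch(\theta_i)^d/|G(\theta_i)|\le C\lambda^{-2}|G(\theta_i)|$. Summation gives (12). ∎

**COROLLARY 1.** *For every Borel set $D$ and almost every $\theta\in\Theta(D)$,*

$$P_\theta\{\bar X_n\in D\}=O\big(n^{-1/2}e^{-nI(D,\theta)}\big).\tag{13}$$

*This is the exact order for almost every $\theta\in\Theta(D)$ if the complement of $D$ is convex, or if $D\cap\Omega_0=\{f\ge0\}$ for some $f\in C^2(\Omega_0)$ whose gradient does not vanish on $\{f=0\}$.*

PROOF. Only the lower bound remains. The value $I(D,\theta)$ is attained at some $y\in\partial D\cap\Omega_0$. In either case $D$ contains an open Euclidean ball with $y$ on its boundary. The inner normal $\omega$ of this ball at $y$ must have the direction of $t(y)-\theta$. For a suitable $C'$ and large $n$, the ball contains the plate with base $y+C'\omega/n$ and direction $\omega$. On this plate $I(\cdot,\theta)\le I(D,\theta)+O(1/n)$, and (7) applies. ∎

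The qualitative statement (13) can also be reached from lemma 1 through Alexandrov's theorem on the second differentiability of convex functions. That theorem does not give the uniform bound (12), which we now show to be sharp.

**THEOREM 2.** *For every $F$ there are a range and a constant $c>0$ such that, for each large $\lambda$, the left side of (12) is at least $c\lambda^{-2}$ for some closed set $D$.*

PROOF. Fix $\theta_0$ and put $O_0=O(\theta_0,v_0)$. Take $v_0$ so small that $K=t(\overline{O_0})$, $\alpha=v_0/4$, $\beta=v_0$ is a range satisfying (3).

We first show that if $O\subset O_0$ is a union of $I$-balls of radius $v$, it is also a union of $I$-balls of any smaller radius $v'$. Let $x\in O(\theta,v)\subset O$. The function $I(O^c,\cdot)-I(x,\cdot)$ is concave. It is positive at $\theta$ and at $t(x)$, and hence on the segment between them. If $I(O^c,t(x))\ge v'$, put $\theta'=t(x)$. Otherwise choose $\theta'$ on the segment with $I(O^c,\theta')=v'$. In both cases $x\in O(\theta',v')\subset O$. The center $\theta'$ lies in $K$, since $L'(\theta')\in O_0$.

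Let $\epsilon$ be small, and let $v_l=v_0-l\epsilon$ for $0\le l\le v_0/(2\epsilon)$. We construct decreasing sets $O_l$, each a finite union of distinct $I$-balls of radius $v_l$. Put $D_l=O_l^c$.

Suppose that $O_l$ is given. It contains a Euclidean ball of radius $c$, so its boundary has area at least $c$. The boundaries of two distinct $I$-balls meet within a hyperplane. Hence almost every $y\in\partial O_l$ lies on the boundary of just one of the $I$-balls, whose center we call $\theta_y$. Let $Y_l$ be the set of points

$$\theta_y+\rho\,(t(y)-\theta_y),\qquad 0<\rho<c_1\epsilon.$$

By the uniqueness in (8), this parametrization is one-to-one. Its Jacobian is of order $\rho^{d-1}$, because $t(y)-\theta_y$ is normal to the surface and $t'(y)$ is positive definite. Thus $|Y_l|\ge c\epsilon^d$. For a small constant $c_1$ we have $v_l-\epsilon/4\le I(D_l,\theta)\le v_l$ on $Y_l$; in particular $Y_l\subset K$. By (9) there is an $n_l$ such that

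$$Q_{n_l}(D_l,\theta)\ge c\,\epsilon^{-(d-1)/2}$$

on a subset $Y_l'$ having at least half the measure of $Y_l$.

Now take for $O_{l+1}\subset O_l$ a finite union of $I$-balls of radius $v_{l+1}$. Let it cover so large a compact part of $O_l$ that, on $K$,

$$I(D_{l+1},\cdot)\ge I(D_l,\cdot)-2^{-l-1}\min(\epsilon/4,1/n_0,\dots,1/n_l).$$

Let $D$ be the last of the $D_l$. On $Y_l'$ we have $Q_{n_l}(D,\theta)\ge e^{-1}Q_{n_l}(D_l,\theta)$ and $v_l-\epsilon/2\le I(D,\theta)\le v_l$. The sets $Y'_l$ are therefore disjoint subsets of $K(D)$, with total measure at least $c\epsilon^{d-1}$. It remains to take for $\epsilon$ a small multiple of $\lambda^{-2/(d-1)}$. ∎

## 5. A single sample size

The last construction used many sample sizes. For a single one there is a stronger bound, which comes from the following description of the set where $N_h$ is large.

**LEMMA 3.** *Let $h=\delta^2\le h_0$ and $N\ge2$. Let $E$ be the set of $\theta\in K(D)$ with $N_h(\theta)\ge N$ and $a/2<\operatorname{diam}S_h(\theta)\le a$. If $E$ is not empty, then*

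$$c\,\delta N^{1/(d-1)}\le a\le C.\tag{14}$$

*Moreover, $E$ is covered by at most $C\delta^{1-d}/N$ ellipsoids whose semiaxes $R_1\ge\dots\ge R_d$ satisfy*

$$R_1\le \frac{C\delta}{a},\qquad R_2\le C\delta,\qquad R_d\ge\frac{c\,\delta^2}{a},\qquad R_1\cdots R_d\le\frac{C\delta^{d+1}}{Na^2}.\tag{15}$$

PROOF. Clearly $\delta\le a\le C$. For $\theta\in E$ choose $x(\theta)\in S_h(\theta)$, and let $\omega(\theta)$ be the unit vector in the direction of $t(x(\theta))-\theta$. Among the pairs $(x(\theta),\omega(\theta))$ take a maximal $a$-separated family $(x_l,\omega_l)$, belonging to parameters $\theta_l$. Assign each $\theta$ to a group $l$ whose pair is within distance $a$ of its own.

*There are at most $Ca^{1-d}$ groups.* Let $\rho_0$ be the lower bound for $|t(x)-\theta|$ in (5). For $\rho_0/2\le\rho\le\rho_0$, the point $\theta_{l,\rho}=t(x_l)-\rho\omega_l$ lies between $t(x_l)$ and $\theta_l$. Hence $x_l$ minimizes $I(\cdot,\theta_{l,\rho})$ on $D$ to within $h$, and (10) applies to these pairs. With $z_{l,\rho}=x_l+\theta_{l,\rho}$ it gives

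$$|z_{l,\rho}-z_{l',\rho'}|^2\ge|x_l-x_{l'}|^2+|\theta_{l,\rho}-\theta_{l',\rho'}|^2-4h.$$

So if the segments $\{z_{l,\rho}\}$ and $\{z_{l',\rho'}\}$ come within $2a$ of each other, then $|x_l-x_{l'}|+|\omega_l-\omega_{l'}|\le Ca$. The $a$-neighborhoods of the segments therefore have bounded overlap. They lie in a bounded set and each has volume at least $ca^{d-1}$, which proves the claim.

Fix a group $l$. Let $T$ be the linear map which multiplies $\omega_l$ by $a$ and fixes its orthogonal complement. For $\theta$ in the group and $x\in S=S_h(\theta)$, we have $|x-x_l|\le2a$ and

$$t(x)-\theta=\rho\,\omega_l+O(a)\qquad\text{with }\rho\asymp1.\tag{16}$$

Expand the inequalities $I(x,\theta_l)\ge I(x_l,\theta_l)-h$ and $I(x_l,\theta)\ge I(x,\theta)-h$ by (4), (5) and (16). They give $|(\omega_l,x-x_l)|\le Ca^2$. Also, the component of $\theta-\theta_l$ orthogonal to $\omega_l$ is $O(a)$. Consequently the bodies

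$$G(\theta)=T^2(\theta-\theta_l)+\overline{\operatorname{conv}}\,S+C_0\delta\,TB,$$

where $C_0$ is a large constant, lie in the set $W=x_l+Ca\,TB$, of volume $Ca^{d+1}$. They satisfy (11) with $H=Ch$, since its left side is at least

$$|T(\theta-\theta')|^2-2h-2C_0\delta\,|T(\theta-\theta')|.$$

We next show that

$$|G(\theta)|\ge cN\delta^{d-1}a^2.\tag{17}$$

Let $\Gamma=\partial O(\theta,I(D,\theta)+h)$. Each $x\in S$ is within $Ch$ of $\Gamma$. Since $h_0$ is small, the patch $\Gamma\cap(x+\frac13\delta B)$ has area at least $c\delta^{d-1}$. For $y$ in the patch, (4) gives $|(t(x)-\theta,y-x)|\le Ch$, and then (16) gives $|(\omega_l,y-x)|\le Ca\delta$. So the patch lies in $x+C_0\delta\,TB$.

There are at least $N$ disjoint patches. They lie on a convex surface and within a ball of radius $2a$, whence $N\delta^{d-1}\le Ca^{d-1}$. This proves (14).

Take two points of $S$ more than $a/2$ apart. For one of them, say $x'$, the part $\Gamma'$ of the patches at distance at least $a/4$ from $x'$ has area at least $cN\delta^{d-1}$. For $y\in\Gamma'$ we have $I(x',\theta)\le I(y,\theta)$, so by (4) and (5),

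$$(t(y)-\theta,\,y-x')\ge I(x',t(y))\ge ca^2.$$

Thus the tangent planes of $\Gamma'$ are at distance at least $ca^2$ from $x'$. The cone with vertex $x'$ and base $\Gamma'$ therefore has volume at least $cN\delta^{d-1}a^2$. A translate of it lies in $G(\theta)$, and (17) follows.

By lemma 2 and (17), the group is covered by at most $Ca^{d-1}\delta^{1-d}/N$ translates of ellipsoids $Ch\,\mathcal E^\circ$. Summing over the groups gives the stated number. Finally, $C_0\delta\,TB\subset d\,\mathcal E$ and $\mathcal E\subset CaB$. Passing to polars gives the first three inequalities in (15), and the fourth follows from (17). ∎

**THEOREM 3.** *For every range there is a constant $C$ such that, for all Borel sets $D$, all $n$ and all $\lambda>0$,*

$$\big|\{\theta\in K(D)\mid Q_n(D,\theta)>\lambda\}\big|\le C\lambda^{-2d/(d-1)}.\tag{18}$$

*If $K$ has interior points, $2d/(d-1)$ cannot be replaced by a larger number.*

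PROOF. The set $E$ of lemma 3 has outer measure at most $C\delta^2/(Na)^2$. Sum over the powers $a$ of 2 allowed by (14). The set where $N_h\ge N$ then has outer measure at most $CN^{-2d/(d-1)}$, uniformly in $h$. If $\lambda$ is large and $Q_n>\lambda$, then by (6) we have $N_{j/n}\ge c\lambda e^{j/2}$ for some $j$. Summing over $j$ gives (18).

For the complement of $O(\theta_1,v)$, with $\theta_1$ interior to $K$ and $\alpha<v<\beta$, inequality (9) gives $Q_n\ge cn^{(d-1)/2}$ on a ball of radius $1/n$. This proves the last assertion. ∎

Since (18) is uniform in $D$, the set may be allowed to depend on $n$, as it does in [10].

**COROLLARY 2.** *Let a range and any sequence of Borel sets $D_n$ be given. For almost every $\theta\in K$ and every $\epsilon>0$,*

$$P_\theta\{\bar X_n\in D_n\}\le n^{-1/(2d)+\epsilon}\,e^{-nI(D_n,\theta)}\tag{19}$$

*for all but finitely many of the $n$ with $\alpha\le I(D_n,\theta)\le\beta$. If $K$ has interior points, the number $-1/(2d)$ cannot be lowered.*

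PROOF. Apply (18) with $\lambda=n^{(d-1)/(2d)+\epsilon}$, and use the Borel–Cantelli lemma.

For sharpness, let $D_n$ be the complement of $O(\theta_n,v)$, where $\alpha<v<\beta$. Choose the centers $\theta_n$, $2^j\le n<2^{j+1}$, to form a $C2^{-j/d}$-net in a small ball inside $K$. By (9), every $\theta$ in this ball has $Q_n(D_n,\theta)\ge cn^{(d-1)/(2d)}$ infinitely often. ∎

## 6. The dimension of the exceptional set

We return to a fixed set $D$ and put

$$E_\gamma(D)=\{\theta\in\Theta(D)\mid r(D,\theta)\ge(\gamma-1)/2\},\qquad\gamma>0.$$

These are null sets by corollary 1. By (6) and (14) they are empty for $\gamma>d-1$. Hoeffding's example has $\gamma=d-1$.

Define a function $s_d$ on $(0,d-1]$ as follows. For $0<\gamma\le1$ let

$$s_2(\gamma)=\min\Big\{\frac{2(1-\gamma)}{1+\gamma},\frac{1-\gamma}{2\gamma}\Big\},\qquad s_d(\gamma)=\frac{d(d-1-\gamma)}{d-1+\gamma}\quad(d\ge3).\tag{20}$$

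For $\gamma>1$ write $\gamma=m-u$, with $m$ an integer and $0\le u<1$, and let

$$s_d(\gamma)=\begin{cases}d-1-m+\max\Big\{\dfrac{u}{2-u},\dfrac{(m+1)u}{2m-u}\Big\},& m\le d-2,\\[3mm] \dfrac{u}{2-u},& m=d-1.\end{cases}\tag{21}$$

The function $s_d$ is continuous, and $s_d(0+)=d$.

**THEOREM 4.** *For every $F$ as in section 2 and $0<\gamma\le d-1$,*

$$\sup_D\ \dim E_\gamma(D)=s_d(\gamma),$$

*where $\dim$ is Hausdorff dimension and the supremum is over all Borel sets, or over all compact sets.*

At integers, $s_d(\gamma)=d-1-\gamma$. This is the classical bound for the dimension of the set where a convex function has a subdifferential of dimension at least $\gamma+1$ (see [1]). That bound concerns exact minimizers, whereas the probability depends on approximate ones. At all other $\gamma$, $s_d(\gamma)$ exceeds $d-1-\gamma$.

PROOF OF THE UPPER BOUND. Let $E^*_\gamma$ be the set of $\theta\in K(D)$ such that $N_h(\theta)\ge h^{-\gamma/2}$ for infinitely many $h=2^{-i}$. We have $N_h\le CN_{h'}$ for $h\le h'\le2h$. Hence (6) shows that $E_\gamma(D)\cap K(D)\subset E^*_{\gamma'}$ whenever $0<\gamma'<\gamma$. By the continuity of $s_d$, it suffices to prove that $\dim E^*_\gamma\le s$, where $s=s_d(\gamma)$.

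Apply lemma 3 with $N=\delta^{-\gamma}$. By (14) there are $O(\log(1/\delta))$ powers $a$ of 2 to consider. For each we can write $a\asymp\delta^{1-b}$ with $\gamma/(d-1)\le b\le1$. Put $\pi_j=R_1\cdots R_j$ and $\pi_0=1$. From (15),

$$\pi_j\le C\delta^{\,j-1+\gamma-(d-j-2)b}\quad(j\ge0),\qquad\pi_j\le C\delta^{\,j-1+b}\quad(j\ge1).\tag{22}$$

Let $s=j+f$, with $j<d$ an integer and $0\le f\le1$. Each ellipsoid is covered by $C\pi_j/R_{j+1}^{\,j}$ balls of radius $R_{j+1}$. The sum of the $s$th powers of these radii is at most $C\pi_j^{1-f}\pi_{j+1}^f$. We claim that

$$\pi_j^{1-f}\pi_{j+1}^f\le C\delta^{\,d-1-\gamma}.\tag{23}$$

There are at most $C\delta^{-(d-1-\gamma)}$ ellipsoids, and all radii are at most $C\delta^{\gamma/(d-1)}$. Hence (23) makes the $(s+\epsilon)$th powers of the radii summable over $a$ and $h=2^{-i}$, for every $\epsilon>0$. This gives $\dim E_\gamma^*\le s$. It remains to check (23).

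*Case $\gamma\le1$.* If $s=d(d-1-\gamma)/(d-1+\gamma)$, then $s\ge d-2$. The first inequality in (22) bounds the left side of (23) by a constant times $\delta$ to the power $s-1+\gamma+(s+2-d)b$. This power is nondecreasing in $b$ and equals $d-1-\gamma$ at $b=\gamma/(d-1)$. Otherwise $d=2$ and $s=(1-\gamma)/(2\gamma)\le1$. Then $\pi_1^s\le C\delta^{s(\gamma+b)}\le C\delta^{1-\gamma}$.

*Case $\gamma>1$.* Here $m\ge2$, $j=d-1-m$ and $d-1-\gamma=j+u$. If $j=0$, then $\pi_1\le C\delta^{\gamma-(m-2)b}\le C\delta^{2-u}$, and (23) follows from $f=u/(2-u)$. If $j\ge1$, then (22) bounds the left side of (23) by $C\delta^{\,j+\chi(b)}$, where

$$\chi(b)=(1-f)\big[\max\{\gamma-(m-1)b,\ b\}-1\big]+f\,[\gamma-(m-2)b].$$

The function $\chi$ is nonincreasing for $b\le\gamma/m$ and linear on $[\gamma/m,1]$. Its minimum is therefore one of the values

$$\chi(1)=f(2-u),\qquad\chi(\gamma/m)=f(2-u/m)-u/m.$$

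By (21) both are at least $u$. This proves (23). ∎

## 7. Sets with many exceptional parameters

For the lower bound we replace the boundary of a set by small flat faces, press an array of shallow dents into each face, and repeat the process at much finer scales.

An array is specified by an integer $q$, $1\le q\le d-1$, and numbers $0<b<1$ and $0\le b'\le b$. We allow $b'=0$ only if $q=d-1$. Put $\gamma^*=qb-b'$ and

$$s^*=\begin{cases}d-1-q+q\,\dfrac{1-b}{1+b}+\dfrac{b'}{2b-b'},&b'>0,\\[3mm]\min\Big\{\dfrac{d(1-b)}{1+b},\dfrac{(d-1)(1-b)}{2b}\Big\},&b'=0.\end{cases}\tag{24}$$

The $s$-energy of a measure $\mu$ is $\iint|\theta-\theta'|^{-s}d\mu\,d\mu$. For an open set $U$, let $J_s(U)$ be its infimum over probability measures with bounded density and compact support in $U$. Restricting measures to compact sets shows that

$$J_s(U_i)\to J_s(U)\quad\text{if the open sets }U_i\text{ increase to a subset of }U\text{ of full measure.}\tag{25}$$

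Call a sequence of open sets $E_i$ *$s'$-dense in $U$* if the $E_i$ carry measures $\nu_i$ with the following properties. Each $\nu_i$ has a bounded density, the $s'$-energies are uniformly bounded, and $\liminf\nu_i(\Delta)\ge c|\Delta|$ for all cubes $\Delta\subset U$, with some fixed $c>0$.

**LEMMA 4.** *If $E_i$ is $s'$-dense in $U$ and $0<s<s'$, then $\limsup J_s(E_i\cap U)\le J_s(U)$.*

PROOF. Let $\mu$ be admissible for $J_s(U)$. Cover its support by finitely many small disjoint cubes $\Delta\subset U$, and put $\mu_i=\sum\mu(\Delta)\,\nu_i|_\Delta/\nu_i(\Delta)$. For large $i$ we have $\mu_i\le C\nu_i$, with $C$ independent of the cubes. Hence pairs of points less than $\eta$ apart contribute at most $C\eta^{s'-s}$ to the $s$-energy of $\mu_i$.

The kernel truncated at the level $\eta^{-s}$ is uniformly continuous. Its integrals with respect to $\mu_i\times\mu_i$ and $\mu\times\mu$ are therefore as close as we please if the cubes are small. Finally, restrict $\mu_i$ to a large compact subset of $E_i\cap U$ and normalize. ∎

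Fix a range satisfying (3). In the next proof, constants may depend on everything chosen in preceding steps.

**LEMMA 5.** *Let $0<s<s^*$, $\gamma<\gamma^*$ and $\epsilon>0$. Let $D\subset\operatorname{int}\Phi$ be compact and $U\subset K$ open, both nonempty, with $I(D,\cdot)>\alpha$ on $\overline U$. Then there are a compact set $D'\subset\operatorname{int}\Phi$, an integer $n>1/\epsilon$, and an open set $U'$ with $\overline{U'}\subset U$, such that $J_s(U')<J_s(U)+\epsilon$ and, on $\overline{U'}$,*

$$I(D,\theta)-\epsilon\le I(D',\theta)\le I(D,\theta),\qquad Q_n(D',\theta)\ge n^{\gamma/2}.\tag{26}$$

PROOF. Fix $s'\ne1$ with $s<s'<s^*$. We shall shrink $U$ several times, each time with an arbitrarily small increase of $J_s$.

*Step 1: Euclidean balls.* Let $D^1$ be the union of the closed balls of a small radius $\rho$ about the points of a finite $\rho/2$-net in $D$. By (5), $I(D,\cdot)-I(D^1,\cdot)\asymp\rho$ on $U$.

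The convex function $L(\theta)-I(D^1,\theta)=\max_{x\in D^1}[(\theta,x)-L^*(x)]$ is differentiable almost everywhere. Where it is, the minimizer of $I(\cdot,\theta)$ in $D^1$ is unique. That minimizer lies on only one ball, since two balls containing it would have the same inner normal there.

By (25) we may therefore shrink $U$ to finitely many open pieces, on the closure of each of which one ball has strictly smaller information distance than the others. The later changes will be small compared with these margins and with $\rho$. So the balls may be treated separately, and the first part of (26) will hold.

*Step 2: flat faces.* On the boundary of one ball take a maximal $\eta$-separated set of points $x_i$, with inner unit normals $\omega_i$. Replace the ball by the polytope $P$ bounded by the tangent planes at the $x_i$. The $i$th face contains a disk of radius $c\eta$ about $x_i$.

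Let $V_i$ be the set of points $t(x)-\lambda\omega_i$, where $\lambda>0$ and $x$ is in the relative interior of this face. For such a parameter the minimizer in $P$ is $x$. Since $t'$ is positive definite, the map $(x,\lambda)\mapsto t(x)-\lambda\omega_i$ is uniformly nonsingular. In particular $V_i$ is open.

Every $\theta$ in the piece of $U$ belonging to the ball equals $t(x)-\lambda\omega$, where $x$ is on the sphere, $\omega$ is the inner normal there, and $\lambda\asymp1$. Hence $\theta$ is within $C\eta$ of a ball of radius $c\eta$ contained in some $V_i$. Thus, as $\eta\to0$, the sets $\bigcup V_i$ are $s'$-dense in this piece, the measures being restrictions of Lebesgue measure.

Fix a small $\eta$. By lemma 4 and (25), we may shrink $U$ to finitely many open pieces, each with closure in one $V_i$.

*Step 3: dents.* Consider one such piece $U_*$, and a compact neighborhood $V\subset V_i\cap K$ of its closure. Choose orthonormal coordinates $x=(\xi,z)$ and $\theta=(\vartheta,\tau)$ in which the face lies in $z=0$ and $P$ in $z\ge0$. A translation of $x$ only adds a linear function to $L$.

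Let $\psi(\vartheta)$ be the maximum of $(\vartheta,\xi)-L^*(\xi,0)$ over the face. For $\theta\in V$ the minimizer in $P$ is $(\xi(\vartheta),0)$, where $\xi(\vartheta)=\psi'(\vartheta)$ is smooth and $|\xi(\vartheta)-\xi(\vartheta')|\asymp|\vartheta-\vartheta'|$. By (4) and (5), for $x\in P$ and $\theta\in V$,

$$\begin{aligned}g(x,\theta)&:=I(x,\theta)-I(P,\theta)\\&=L^*(x)-(\vartheta,\xi)-\tau z+\psi(\vartheta)\ \asymp\ |\xi-\xi(\vartheta)|^2+z.\end{aligned}\tag{27}$$

Write $\vartheta=(\vartheta_1,\vartheta_2)$ and $\xi=(\xi_1,\xi_2)$, with $\vartheta_1,\xi_1\in R^q$. For large $n$ put $h=\delta^2=1/n$ and $a=\delta^{1-b}$. Put $\sigma=\delta^{b'}$ if $b'>0$, and $\sigma=1/\log n$ if $b'=0$. Then $a\to0$, $\sigma\to0$ and $a\sigma\ge\delta$. With shifts $\zeta(\vartheta_1)$ to be chosen later, let

$$\Sigma=\{\theta\in V\mid\vartheta_1\in a\mathbb Z^q,\ \tau\in\zeta(\vartheta_1)+\sigma\mathbb Z\}.$$

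Fix $\tau_*$ such that $\tau-\tau_*\ge1$ on $V$. Define

$$A=c_1a^2,\qquad\varphi(\tau)=A\,[M-\tfrac12(\tau-\tau_*)^2],$$

$$P'=\{x\in P\mid g(x,\theta)\ge\varphi(\tau)-C_1h\ \text{ for all }\theta\in\Sigma\}.$$

The constants $M$, $c_1$, $C_1$ are chosen in this order. If $C'$ is the upper constant in (27), take $M$ so large that $C'A(\tau-\tau_*+1)\le\varphi(\tau)/2$ on $V$. Then take $c_1$ so small that no $x\in P$ satisfies $g(x,\theta)\le2AM$ for two points of $\Sigma$ with different $\vartheta_1$; this is possible by (27). The constant $C_1$ is fixed below.

The points removed from $P$ are within $O(a)$ of a compact subset of the relative interior of the face. So for large $n$ the dents in different faces do not interfere. The set $D'$ will be the union of the dented polytopes.

*Step 4: plates in $P'$.* Let $\theta^0\in\Sigma$. Put $\xi^0=\xi(\vartheta^0)$ and $z^0=A(\tau^0-\tau_*)$. Let $Z$ be the set of $x\in P$ such that

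$$\xi_2=\xi_2^0,\qquad|z-z^0|\le A\sigma/4,\qquad g(x,\theta^0)=\varphi(\tau^0).$$

By (27) and the choice of $M$, the section of $Z$ at each such $z$ bounds a convex set in $R^q$ lying between balls of radii $ca$ and $Ca$. It therefore contains at least $c(a/\delta)^{q-1}$ points more than $2\kappa\delta$ apart.

On $Z$ the gradient of $g(\cdot,\theta^0)$ has $\xi$-component $O(a)$ and $z$-component of order one. Hence two points of $Z$ within $2\kappa\delta$ of each other differ in $z$ by at most $Ca\delta$. Using sections spaced by more than this amount, we find at least

$$c\,(a/\delta)^q\sigma\tag{28}$$

points of $Z$ more than $2\kappa\delta$ apart. At each of them erect a plate in the direction of the gradient. The plates are disjoint, and their points satisfy

$$0\le g(x,\theta^0)-\varphi(\tau^0)\le Ch,\quad|\xi_2-\xi_2^0|\le\kappa\delta,\quad|z-z^0|\le A\sigma/4+Ca\delta.\tag{29}$$

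In particular they lie in $P$ for large $n$. They also lie in $P'$, as we now verify. The conditions with $\vartheta_1\ne\vartheta_1^0$ hold by the choice of $c_1$. If $\vartheta_1=\vartheta_1^0$, put $w=\tau-\tau^0$. Then

$$\begin{aligned}g(x,\theta)-\varphi(\tau)={}&g(x,\theta^0)-\varphi(\tau^0)\\&+\big[\psi(\vartheta)-\psi(\vartheta^0)-(\vartheta-\vartheta^0,\xi)\big]+\big[\tfrac12Aw^2-w(z-z^0)\big].\end{aligned}\tag{30}$$

With $\xi^0$ in place of $\xi$, the first bracket equals $g((\xi^0,0),\theta)$. By (27) and (29) it is therefore at least $c|\vartheta-\vartheta^0|^2-\kappa\delta|\vartheta-\vartheta^0|\ge-Ch$. For $\theta\in\Sigma$, either $w=0$ or $|w|\ge\sigma$. So the second bracket is at least $Aw^2/4-Ca\delta|w|\ge-Ch$. A large enough $C_1$ now places all the plates in $P'$.

*Step 5: nearby parameters.* Let $E_n$ be the set of $\theta\in U_*$ for which there is a $\theta^0\in\Sigma$ with

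$$|\vartheta_1-\vartheta_1^0|_\infty<\frac h{2a},\qquad\vartheta_2=\vartheta_2^0,\qquad|\tau-\tau^0|<\frac h{2a^2\sigma}.$$

For large $n$ it is open, and the points $(\vartheta^0,\tau^0\pm\sigma)$ also belong to $\Sigma$. We claim that for $\theta\in E_n$,

$$g(\cdot,\theta)\ge\varphi(\tau)-Ch\ \text{ on }P',\qquad g(\cdot,\theta)\le\varphi(\tau)+Ch\ \text{ on the plates of }\theta^0.\tag{31}$$

First consider the point $(\vartheta^0,\tau)$. Here $|w|\le\sigma/2$ and $a^2\sigma|w|\le h$. The second inequality follows from (29) and (30). For the first, note that $g$ is affine in $\tau$, and interpolate between the two adjacent points of $\Sigma$. The linear interpolant of $\varphi$ falls short of $\varphi(\tau)$ by at most $A\sigma|w|/2\le Ch$.

Now move $\vartheta_1^0$ to $\vartheta_1$. By (27), this changes $g$ by at most $Ch(1+a^{-1}g^{1/2})$. Since $\varphi\asymp a^2$ and $h=o(a^2)$, the functions $g\pm Ch\,a^{-1}g^{1/2}$ increase with $g$ for $g\ge\varphi/2$. Both inequalities in (31) therefore persist, with a larger $C$.

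From (7), (28) and (31) we get, on $E_n$ and for large $n$,

$$Q_n(D',\theta)\ge c\,(a/\delta)^q\sigma\ge n^{\gamma/2}.$$

*Step 6: the sets $E_n$ are $s'$-dense in $U_*$.* Let $\nu_n$ be Lebesgue measure on $E_n$, divided by $(h/a^2)^q\,h/(a\sigma)^2$. Since $a$ and $\sigma$ tend to zero, $\nu_n(\Delta)\to|\Delta|$ for cubes $\Delta\subset U_*$, whatever the shifts. It remains to bound the energy.

Consider intervals of length $\lambda$ repeated with period $\lambda^\chi$, where $0<\chi\le1$. Lebesgue measure on their union, normalized to mean density one, gives mass at most $CR^\chi$ to any interval of length $R\le1$.

If $b'>0$, take all shifts equal to zero. Then $\nu_n$ is the restriction of a product of such measures. There are $q$ factors with $\chi=(1-b)/(1+b)$, one with $\chi=b'/(2b-b')$, and $d-1-q$ with $\chi=1$. Balls of radius $R\le1$ have mass at most $CR^{s^*}$, so the $s'$-energies are bounded.

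If $b'=0$, take the shifts independent and uniform on $(0,\sigma)$. Call the part of $E_n$ belonging to one value of $\vartheta_1^0$ a column. The expected energy between different columns is at most the energy of the expectation of $\nu_n$. This is bounded by the preceding argument, since $1+(d-1)(1-b)/(1+b)\ge s^*$.

There are $O(a^{1-d})$ columns, each of mass $O(a^{d-1})$. Each consists of boxes spaced by $\sigma$, with $d-1$ sides $\delta^{1+b}$ and one side at least $\delta^{2b}$. Direct integration bounds the $s'$-energy of the uniform distribution on a box by $CX$, where

$$X=\delta^{-2bs'}\quad(s'<1),\qquad X=\delta^{-2b-(1+b)(s'-1)}\quad(s'>1).$$

The total energy within columns is thus at most $C\delta^{(d-1)(1-b)}(X+\sigma^{-s'})$. This is bounded because $s'<s^*$. So some choice of shifts gives bounded energies.

Lemma 4, applied to the union of the sets $E_n$ over the finitely many pieces, and (25) now provide $n$ and $U'$. ∎

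PROOF OF THE LOWER BOUND IN THEOREM 4. Let $\gamma<\gamma^*$ and $0<s<s^*$. Take a range in which $K$ is a ball. Start with a single point $D_0$ and an open ball $U_0\subset K$ such that $\alpha+\epsilon<I(D_0,\cdot)<\beta$ on $\overline{U_0}$, for some $\epsilon>0$.

Apply lemma 5 repeatedly to obtain $D_l$, $U_l$, $n_l$. In passing from $l$ to $l+1$, use the tolerance $2^{-l-1}\min(\epsilon,1/n_1,\dots,1/n_l)$. Let $D$ be the closure of $\bigcup D_l$. It is a compact subset of $\Phi$.

For $\theta\in\bigcap\overline{U_l}$ the numbers $I(D_l,\theta)$ decrease to $I(D,\theta)$. This limit is at least $\alpha$, and at least $I(D_l,\theta)-1/n_l$. Hence $Q_{n_l}(D,\theta)\ge e^{-1}n_l^{\gamma/2}$ for every $l\ge1$, and $\theta\in E_\gamma(D)$.

The numbers $J_s(U_l)$ are bounded. By weak compactness and the lower semicontinuity of energy, $\bigcap\overline{U_l}$ carries a probability measure of finite $s$-energy. Its dimension is therefore at least $s$. We have shown that

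$$\sup_D\dim E_\gamma(D)\ge s^*\qquad\text{whenever }\gamma<\gamma^*.$$

It remains to choose the array for a given noninteger $\gamma^*\in(0,d-1)$.

* If $\gamma^*<1$, take $q=d-1$, $b=\gamma^*/(d-1)$ and $b'=0$. Then (24) gives (20) at $\gamma^*$. For $d\ge3$ the first entry of the minimum is the smaller, because $b\le(d-1)/(d+1)$.
* If $\gamma^*=m-u>1$, take $q=m$ and $b'=mb-\gamma^*$, and let $b\to1$. Then $s^*\to d-1-m+u/(2-u)$.
* If also $m\le d-2$, we may instead take $q=m+1$ and $b=b'=\gamma^*/m$. Then $s^*=d-1-m+(m+1)u/(2m-u)$.

So the supremum is at least $s_d(\gamma^*)$. Letting $\gamma^*$ decrease to $\gamma$ proves the theorem for $\gamma<d-1$. For $\gamma=d-1$ we have $s_d=0$, and $E_\gamma$ is nonempty in Hoeffding's example by (9). ∎

## 8. Multinomial probabilities

Let $Z^{(n)}$ be the vector of relative frequencies in $n$ trials with $k\ge3$ cells and positive probabilities $p_1,\dots,p_k$. This is the case $d=k-1$, $\theta_i=\log(p_i/p_k)$, and $I(x,p)=\sum x_i\log(x_i/p_i)$. The change from $\theta$ to $p$ preserves null sets and Hausdorff dimension.

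The minimum of $I(\cdot,p)$ on the face $x_i=0$ is $-\log(1-p_i)$. Hence $\theta\in\Theta(A)$ means that

$$0<I(A,p)<-\log(1-p_{\min}).\tag{32}$$

Under this condition, theorem 4 of Hoeffding [10] bounds $P\{Z^{(n)}\in A\}$ by a multiple of $n^{(k-3)/2}e^{-nI(A,p)}$, and for a given $p$ no smaller power serves for all $A$. Corollaries 1 and 2 and theorem 4 above give the following.

**THEOREM 5.** *Let $k\ge3$, and let $A$ and $A_1,A_2,\dots$ be Borel subsets of the simplex.*

(A) *For almost every $p$ satisfying (32), $P\{Z^{(n)}\in A\}=O(n^{-1/2}e^{-nI(A,p)})$.*

(B) *For $-\frac12<r\le\frac{k-3}2$, the set of $p$ satisfying (32) and $r(A,p)\ge r$ has Hausdorff dimension at most $s_{k-1}(2r+1)$. No smaller bound holds for all $A$.*

(C) *For almost every $p$ such that the numbers $I(A_n,p)$ stay in a compact subinterval of $(0,-\log(1-p_{\min}))$, and every $\epsilon>0$,*

$$P\{Z^{(n)}\in A_n\}=O\big(n^{-1/(2k-2)+\epsilon}e^{-nI(A_n,p)}\big).$$

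*The number $-1/(2k-2)$ cannot be lowered.*

For three cells the bound in (B) is $-2r/(1+r)$ for $-\frac12<r\le-\frac13$, and $-r/(1+2r)$ for $-\frac13\le r\le0$.

REMARK. The upper restriction in (32) cannot simply be dropped. For the face $A=\{x_1=0\}$ we have $P\{Z^{(n)}\in A\}=(1-p_1)^n=e^{-nI(A,p)}$ for every $p$. Nor is there a lower bound in (A) without some condition like those of corollary 1, since $A$ need not contain any value of $Z^{(n)}$.
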